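# When the Entropy Power Bound Is the Capacity of a One-sided Gaussian Fading Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user Gaussian broadcast channel with state known only at the receivers. User 2 has a constant gain. User 1 has finitely many nonzero fades, on both sides of that gain, drawn independently for each block of $L$ symbols. For every weighted sum-rate $R_1+\lambda R_2$ with $\lambda\ge1$, we determine exactly when the upper bound obtained from Costa's entropy power inequality (EPI) is tight. At a fixed $L$, it is tight only if single-user transmission or Gaussian superposition coding attains it. As $L\to\infty$, the criterion is the decoding condition of superposition coding with the weakest fade replaced by the second weakest. This gives the exact long-coherence sum-capacity of every such channel with two fades. The converse shows that a code meeting the bound forces user 1 to recover a dirty paper auxiliary variable in every fade. We also find the entire long-coherence capacity region of the non-degraded two-user on–off fading channel.

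## I. Introduction

The one-sided fading broadcast channel with coherence length $L$ is

$$Y_{1,j}=H_jX_j+N_{1,j},\qquad Y_{2,j}=gX_j+N_{2,j},\qquad j=1,2,\dots$$

Here $X_j\in\mathbb R^L$, the noises are standard Gaussian, and the average power per symbol is at most $Q$. The fades $H_j$ are i.i.d., known at the receiver and unknown at the transmitter. They take the values $0<h_1<\dots<h_n$ with probabilities $p_i>0$, and $h_1<g<h_n$. Codes span many blocks, and $L=1$ is the usual fast fading model.

Jafarian and Vishwanath [1] bounded the sum-capacity of this channel by combining the Körner–Marton bound [3] with Costa's EPI [4]. In [2] they extended the bound to weights $\lambda\ge1$ and showed that superposition coding attains it when user 1 can decode user 2's codeword. At the sum-rate point this condition fails whenever the bound gives power to both users, which is the interior of Case 1 of [1].

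For general fading, Tuninetti and Shamai [5] studied Gaussian superposition coding, and Abbe and Zheng [6] showed that Gaussian inputs can be suboptimal. Tse and Yates [7] found the capacity region within a constant gap. Farsani [8] and Kim and El Gamal [9] give further bounds and solved cases. Dirty paper coding [10] under fading is studied in [11], [12]. For general broadcast channels, Marton's inner bound is now known to be suboptimal [13], so its failure to meet an outer bound is not a converse. The recent characterization [14] has no bound on its auxiliary alphabets.

In this paper we decide when the bound of [1], [2] is tight. Fix $\lambda\ge1$, let $x$ be the power that the bound assigns to user 1, and put $\rho(\gamma)=\frac12\log\frac{1+\gamma Q}{1+\gamma x}$. If $x\in\{0,Q\}$, serving one user attains the bound. For $0<x<Q$ we prove the following.

- At any fixed $L$, the bound is tight if and only if $\mathbb E\rho(H^2)\ge\rho(g^2)$.
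- As $L\to\infty$, it becomes tight if and only if $\mathbb E\rho(\max(H^2,h_2^2))\ge\rho(g^2)$.
- For $\lambda=1$, both bounds of [1] are strictly loose at every finite $L$. If $h_2\ge g$, the upper bound is nevertheless the exact limit as $L\to\infty$.

Thus ergodic sum-capacity depends on the coherence length, although neither single-user capacity does. Theorem 4 of [2] asserts tightness without repeating the decoding condition used in its derivation. The first statement shows that this condition cannot be dropped. We also obtain the long-coherence capacity region of the non-degraded intermittent (on–off) channel, an example considered in [7].

The main difficulty is the converse, which does not follow from the UV bound [15] (see Appendix C). Like Gohari and Nair [16], we use auxiliary receivers. Ours observe a message-dependent estimate of the input and the error of that estimate. Bustin, Poor and Shamai [17] earlier used estimation arguments to show that maximal-rate codes force the decoding of independent interference.

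Section II sets up notation, Section III proves the converse, and Section IV gives the coding schemes and the theorems. Section V concludes.

## II. Preliminaries

Rates are in nats. Write $c(u)=\frac12\log(1+u)$, $a_i=h_i^2$, $b=g^2$ and $\Gamma=H^2$. Let $\pi$ be the law of $\Gamma$, and $\pi^*$ that of $\max(\Gamma,a_2)$. The single-user capacities are $C_1=\mathbb Ec(\Gamma Q)$ and $C_2=c(bQ)$. Let $SR_L(\lambda)$ be the maximum of $R_1+\lambda R_2$ over the capacity region. Throughout, $\lambda\ge1$.

Let $x$ maximize $D(\xi)=\mathbb Ec(\Gamma\xi)-\lambda c(b\xi)$ over $[0,Q]$. With $u=1/(\xi+1/b)$, the sign of $D'(\xi)$ is that of

$$\mathbb E\frac1{1+u(1/\Gamma-1/b)}-\lambda .$$

This is strictly convex in $u$ and nonpositive at $u=0$. Hence $D'$ vanishes at most once, passing from positive to negative, and $x$ is unique. Define

$$\rho_\xi(\gamma)=c(\gamma Q)-c(\gamma\xi),\qquad \rho=\rho_x,\qquad SR_{upp}(\lambda)=\mathbb Ec(\Gamma x)+\lambda\rho(b).$$

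For a random $\zeta\in\mathbb R^L$ put $\|\zeta\|^2=\mathbb E|\zeta|^2/L$, and normalize the minimum mean-square error (mmse) in the same way. An *observation of $\zeta$ at SNR $\gamma$* is $\gamma\zeta+\beta(\gamma)$, where $\beta$ is an independent standard Brownian motion. The endpoint is a sufficient statistic for the path, and the SNRs of independent observations add. We use the following fact from [18], [19].

**I-MMSE.** Let square-integrable $\zeta_1,\dots,\zeta_m$ be observed at SNRs $\gamma_1,\dots,\gamma_m$, with side information independent of the noises. The conditional mutual information is concave in $(\gamma_1,\dots,\gamma_m)$. Its $j$th partial derivative is $L/2$ times the mmse of $\zeta_j$. In particular, an observation of $\zeta$ at SNR $\gamma$ adds at most $L\gamma\|\zeta\|^2/2$ nats.

The next lemma is the conditional Costa EPI in its single-crossing form [20].

**Lemma 1.** *Let $\|X\|^2\le Q$, and let $Lf(\gamma)$ be the information about $X$ in an observation at SNR $\gamma$, given some side information. There is $\xi\in[0,Q]$ such that $f(b)\ge c(b\xi)$ and $f(\gamma)-f(b)\le c(\gamma\xi)-c(b\xi)$ for all $\gamma\ge0$.*

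A code with $m$ blocks has length $\ell=mL$. Its input $X$ is a function of independent uniform messages $M=(M_1,M_2)$. Let $M_0$ be a constant. For a finitely supported law $F$ on $[0,\infty)$, let $Y_F$ consist of observations of the blocks at i.i.d. SNRs drawn from $F$, together with those SNRs. For $k=0,1,2$ define

$$G_k(F)=\frac1\ell I(X;Y_F|M_k).$$

Let $e_{k,F}(\gamma)$ be the average over $j$ of the mmse of $X_j$ given $M_k$, the *other* blocks of $Y_F$, and an observation of $X_j$ at SNR $\gamma$. This is an extrinsic curve in the sense of [21]. Put $f_{k,F}(\gamma)=\frac12\int_0^\gamma e_{k,F}$. Lemma 1 applies to $f_{k,F}$, with a uniform block index included in the side information. We write $F\le F'$ for the stochastic order.

**Lemma 2.**

1. *$e_{k,F}(\gamma)\le Q/(1+\gamma Q)$, and $e_{k,F}(\gamma)$ is nonincreasing in $\gamma$ and in $F$.*
2. *For any coupling $(\Theta,\Theta')$ of $(F,F')$,*
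$$G_k(F')\le G_k(F)+\tfrac12\mathbb E[(\Theta'-\Theta)e_{k,F}(\Theta)].$$
3. *For $F^t=(1-t)F+tF'$, we have $\frac d{dt}G_k(F^t)=\int f_{k,F^t}\,d(F'-F)$. If $F\le F'$, then $G_k(F^t)$ is concave in $t$.*
4. *$G_k(F')-\lambda G_k(F)\le\int_0^1\int f_{k,F^t}\,d(F'-\lambda F)\,dt$.*

Both lemmas are proved in Appendix A.

## III. Outer-bound

### A. Codes that meet the bound

Consider a sequence of codes with $\ell\to\infty$, vanishing error probability, and rates tending to $(R_1,R_2)$. The coherence length may vary along the sequence, and $o(1)$ refers to this sequence. Independence of the messages gives $I(M_1;Y_F)\le I(M_1;Y_F|M_2)$, that is,

$$G_0(F)-G_1(F)\le G_2(F).\tag{1}$$

By Fano's inequality, both sides are $R_1+o(1)$ when $F\ge\pi$. Likewise $R_2\le c(bQ)-G_2(\delta_b)+o(1)$.

Let $\Delta(F)=\max_{0\le\xi\le Q}\{\int c(\gamma\xi)\,dF-\lambda c(b\xi)\}$, with a maximizer $x_F$. Lemma 1 gives $\int f\,dF-\lambda f(b)\le\Delta(F)$. By Lemma 2(4), uniformly in $F$,

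$$G_2(F)\le\lambda c(bQ)-\lambda R_2+\Delta(F)+o(1).\tag{2}$$

Taking $F=\pi$ recovers the known bound.

**Result 1** ([1], [2] for $L=1$). *$SR_L(\lambda)\le SR_{upp}(\lambda)$ for every $L$.*

For the rest of this section, assume that $0<x<Q$ and $R_1+\lambda R_2=SR_{upp}(\lambda)$. Then $\lambda c(bQ)-\lambda R_2=R_1-\Delta(\pi)$, so (2) gives

$$G_2(F)\le R_1+\int c(\gamma x_F)\,d(F-\pi)+o(1).\tag{3}$$

Since $x$ is unique, $x_F\to x$ as $F\to\pi$ with bounded support.

For $\lambda'>\lambda$ with maximizer $x'$, the same bound gives

$$(\lambda'-\lambda)R_2\le SR_{upp}(\lambda')-SR_{upp}(\lambda)\le(\lambda'-\lambda)\rho_{x'}(b).$$

Letting $\lambda'\downarrow\lambda$ yields $R_2\le\rho(b)$. Therefore

$$R_1+R_2\ge\mathbb Ec(\Gamma x)+\rho(b).\tag{4}$$

We first bound the information gained by raising the weakest fade.

**Lemma 3.** *$G_0(\pi^*)\le\mathbb Ec(\Gamma x)+\int\rho\,d\pi^*+o(1)$.*

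*Proof.* Let $\pi^\eta=\pi+\eta(\delta_{a_1}-\delta_{a_2})$ for $-p_1\le\eta\le p_2$, so that $\pi^{-p_1}=\pi^*$. For $\eta>0$, (1) gives

$$G_1(\pi)-G_1(\pi^\eta)\le[G_0(\pi)-G_0(\pi^\eta)]+[G_2(\pi^\eta)-R_1]+o(1).$$

The first bracket is at most $\eta[c(a_2Q)-c(a_1Q)]$ by Lemma 2(1) and 2(3). By (3), the second is at most $-\eta[c(a_2x')-c(a_1x')]+o(1)$, where $x'=x_{\pi^\eta}$. Since $G_1(\pi^\eta)$ is concave in $\eta$, letting $\eta\downarrow0$ gives

$$G_1(\pi^*)-G_1(\pi)\le p_1[\rho(a_2)-\rho(a_1)]+o(1).$$

Finally, $G_0-G_1=R_1+o(1)$ at both $\pi$ and $\pi^*$, and $G_0(\pi)\le C_1=\mathbb Ec(\Gamma x)+\mathbb E\rho(\Gamma)$. ∎

It remains to show that $Y_{\pi^*}$ carries essentially all the information in both messages.

### B. An auxiliary receiver

For $0<\kappa<\min(1,a_1)$, let $\pi_\kappa=\kappa\delta_0+(1-\kappa)\sum_ip_i\delta_{a_i-\kappa}$. Pass to a subsequence along which

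$$u_i(\kappa)=\lim e_{2,\pi_\kappa}(a_i-\kappa)$$

exists for all $i$ and all rational $\kappa$. By Lemma 2(1), $u_i(\kappa)$ decreases to a limit $u_i$ as $\kappa\downarrow0$.

Fix a rational $\kappa$, a number $K\ge2$, and $0<\varepsilon<\min(\kappa,(a_2-a_1)/4)$. *Mark* each block independently with probability $\kappa$. Let $O$ consist of the marks, together with user 1's fades and outputs on the unmarked blocks. For a marked block $j$ with $\Gamma_j=a_i$, define:

- $y_j$, an observation of $X_j$ at SNR $a_i-\varepsilon$;
- $\phi_j=\mathbb E[X_j|M_2,O,\Gamma_j,y_j]$ and $U_j=X_j-\phi_j$;
- $S_j$, an observation of $\phi_j$ at SNR $K\varepsilon$;
- $A_j(t)$, $0\le t\le3$, an observation path of $U_j$ at SNR $\varepsilon t$.

All noises are independent. For $s\in[0,3]^n$, let $Z(s)$ consist of $O$ and, for each marked block in state $a_i$, the data $(\Gamma_j,y_j,S_j,(A_j(t))_{t\le s_i})$.

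Let $\mu_{k,i}(s)$ be the mmse of $U_j$ given $(M_k,Z(s))$, conditioned on block $j$ being marked and in state $a_i$, and averaged over $j$. Define

$$J_k(s)=\frac{I(M;Z(s)|M_k,Z(\mathbf 0))}{\kappa\varepsilon\ell}.$$

By I-MMSE, $J_k$ is concave and $\partial J_k/\partial s_i=p_i\mu_{k,i}(s)/2$.

Given $M_2$ and $Z(\mathbf 0)$, every $\phi_j$ is determined. So, given $M_2$, the observation $Z(s)$ is equivalent to $Y_{F_s}$, where

$$F_s=(1-\kappa)\pi+\kappa\sum_ip_i\delta_{a_i+\varepsilon(s_i-1)}.$$

Writing $\mathbf 1=(1,\dots,1)$, we obtain

$$\mu_{2,i}(s)=e_{2,F_s}(a_i+\varepsilon(s_i-1)),\qquad \kappa\varepsilon J_2(\mathbf 1)=G_2(\pi)-G_2(F_{\mathbf 0}).\tag{5}$$

Although $U_j$ is defined using $M_2$, it can be recovered without $M_2$. The proof uses only that user 1 decodes its own message.

**Lemma 4.** *For every $\delta>0$ there are $\kappa$ and $K$ such that, for every admissible $\varepsilon$:*

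*(a) $\sum_ip_i\mu_{0,i}(3\cdot\mathbf 1)\le\delta+o(1)$.*

*(b) Every segment $\{s^*+t\mathbf 1:0\le t\le w\}\subset[0,3]^n$ with $w>0$ contains a point $s$, depending on the code, such that*
$$\sum_ip_i[\mu_{0,i}(s)-\mu_{2,i}(s)]\le\delta/w+o(1).$$

*Proof.* Apply Lemma 2(2) to $(\pi_{\kappa'},F_{\mathbf 0})$. Couple the two laws through the same fade, with the erasures independent of the marks. Since $\pi_{\kappa'}\le\pi$,

$$G_2(F_{\mathbf 0})\le G_2(\pi)-\frac{\kappa\varepsilon}2\sum_ip_iu_i(\kappa')+O(\kappa')+o(1).$$

Letting $\kappa'\downarrow0$ and using (5) gives $J_2(\mathbf 1)\ge\frac12\sum_ip_iu_i-o(1)$.

Put $s_0=K/(K-1)\in(1,2]$. The average of $\|U_j\|^2$ in state $a_i$ is $e_{2,(1-\kappa)\pi+\kappa\delta_0}(a_i-\varepsilon)$, which is at most $u_i(\kappa)+o(1)$. Hence $J_0(s_0\mathbf 1)\le\frac{s_0}2\sum_ip_iu_i(\kappa)+o(1)$. For small $\kappa$ and large $K$, chosen independently of $\varepsilon$, we get

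$$J_0(s_0\mathbf 1)\le J_2(\mathbf 1)+\delta/6+o(1).\tag{6}$$

Let $h=H(M_1|Z(\mathbf 0))/(\kappa\varepsilon\ell)$. Conditioning on $M_2$ shows that $h\ge J_2(\mathbf 1)$. The chain rule gives

$$J_0(s)=h-\frac{H(M_1|Z(s))}{\kappa\varepsilon\ell}+J_1(s).\tag{7}$$

Now $S_j/(K\varepsilon)+A_j(s_0)/(s_0\varepsilon)$ equals $X_j$ plus independent Gaussian noise of variance $1/\varepsilon$. So $Z(s_0\mathbf 1)$ can simulate user 1's output, and $H(M_1|Z(s_0\mathbf 1))=o(\ell)$. By (6) and (7),

$$h+J_1(s_0\mathbf 1)\le J_2(\mathbf 1)+\delta/6+o(1),$$

and in particular $J_1(s_0\mathbf 1)\le\delta/6+o(1)$. Concavity gives $J_1(3\cdot\mathbf 1)\le3J_1(s_0\mathbf 1)$. Using (7) again,

$$J_0(3\cdot\mathbf 1)\le J_2(\mathbf 1)+\delta/2+o(1).\tag{8}$$

The function $J_0-J_2$ vanishes at $\mathbf 0$ and has nonnegative partial derivatives. By (8), it is at most $\delta/2+o(1)$ on $[0,3]^n$. Integrating its derivative along the segment proves (b).

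Also $J_0(2\cdot\mathbf 1)\ge J_2(\mathbf 1)$, so $J_0(3\cdot\mathbf 1)-J_0(2\cdot\mathbf 1)\le\delta/2+o(1)$. Concavity now proves (a). ∎

### C. Two fades reveal the input

Choose a block $j$ uniformly and condition on its being marked. Let $E(s)$ consist of $j$ and of $Z(s)$ with the data of block $j$ removed. Put $E=E(3\cdot\mathbf 1)$. The estimates $\phi_{j'}$ of the other blocks use no observation of block $j$. Hence the fade and the noises of block $j$ are independent of $(M,E)$.

**Lemma 5.** *Let $y'$ be an independent observation of $X_j$ at SNR $a_2$. For every $\tau>0$ there are $\kappa,K,\varepsilon$ with $K\varepsilon\le\tau$ and*
$$\frac1LI(X_j;Y_{2,j}|E,y')\le\tau+o(1).$$

*Proof.* We choose $w\le1/2$, then $\kappa$ and $K$ from Lemma 4 with $\delta=w^2$, and then $\varepsilon$. Call a quantity *negligible* if its limit superior in absolute value can be made arbitrarily small by taking first $w$ and then $\varepsilon$ small. In particular $K\varepsilon$ is negligible.

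*Step 1: an inequality between two errors.* Define $d^*$ by

$$p_1d_1^*=\sigma(1+a_1x)^2,\qquad p_2d_2^*=-\sigma(1+a_2x)^2,\qquad d_i^*=0\quad(i>2),$$

where $\sigma>0$ is fixed so that $|d_i^*|\le1/2$. Let $s=\mathbf 1+d$ be given by Lemma 4(b) with $s^*=\mathbf 1+d^*$. Put

$$\gamma_i=a_i+\varepsilon d_i,\qquad k_i=1+\gamma_ix,\qquad e_i=\mu_{2,i}(s).$$

Lemma 2(2) and (5) give

$$G_2(\pi)\le G_2(F_s)-\frac{\kappa\varepsilon}2\sum_ip_id_ie_i.$$

With $x'=x_{F_s}$, (3) and the concavity of $c$ give

$$G_2(F_s)\le R_1+\frac{\kappa\varepsilon}2\sum_ip_id_i\frac{x'}{1+a_ix'}+o(1).$$

Now $G_2(\pi)=R_1+o(1)$, and $d-d^*$, $x'-x$ and $\gamma_i-a_i$ are negligible. Hence

$$\Psi:=k_1^2e_1-k_2^2e_2+x^2(\gamma_2-\gamma_1)\tag{9}$$

is bounded above by a negligible quantity.

*Step 2: both fades in one block.* Let $y(\gamma)=\gamma X_j+\beta(\gamma)$, with $\beta$ independent of $(M,E)$. For $i=1,2$, generate the data that block $j$ would have in state $a_i$ as follows. Take $y(a_i-\varepsilon)$ as $y_j$, and let $\phi^{(i)}$ and $U^{(i)}$ be the resulting estimate and error. Generate $S^{(i)}$ with independent noise, and put

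$$A^{(i)}(t)=y(a_i-\varepsilon+\varepsilon t)-y(a_i-\varepsilon)-\varepsilon t\phi^{(i)}.$$

For each $i$, the triple $B_i=(y(a_i-\varepsilon),S^{(i)},A^{(i)})$ has the correct joint law with $(M,E)$. Write $Z^{(i)}(s)$ for the corresponding version of $Z(s)$, including the index $j$.

Call a vector *known* if it differs from a function of $(E,B_1,B_2)$ by a vector of negligible norm. Put

$$r_i=X_j-\mathbb E[X_j|M_2,E(s),y(\gamma_i)]=U^{(i)}-\mathbb E[U^{(i)}|M_2,Z^{(i)}(s)],$$

so that $\|r_i\|^2=e_i$. By Lemma 4(a), $U^{(i)}$ is known. The last conditional expectation is at squared distance $\mu_{0,i}(s)-\mu_{2,i}(s)$ from $\mathbb E[U^{(i)}|Z^{(i)}(s)]$, so it is known by Lemma 4(b). Thus $r_1$ and $r_2$ are known.

Let $\nu=\beta(\gamma_2)-\beta(\gamma_1)$. Independence gives $\langle r_1,\nu\rangle=0$. Orthogonality of $r_2$ to the observations gives $\langle r_1,r_2\rangle=e_2$ and $\langle r_2,\nu\rangle=-(\gamma_2-\gamma_1)e_2$. Expanding, and using $k_2=k_1+x(\gamma_2-\gamma_1)$, we find

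$$\|k_2r_2-k_1r_1+x\nu\|^2=\Psi.$$

Since $x>0$, Step 1 shows that $\nu$ is known. Finally, $y(a_2-\varepsilon)-y(a_1-\varepsilon)-\nu$ differs from $(a_2-a_1)X_j$ by a vector of squared norm $O(\varepsilon)$. So $X_j$ is known.

*Step 3: removing the auxiliary observations.* Let

$$T=\big(y(a_1-\varepsilon),\ y(a_2-\varepsilon)-y(a_1+3\varepsilon)\big).$$

This is equivalent to an observation of $X_j$ at SNR less than $a_2$. Let $T'$ be the list

$$S^{(1)},\quad A^{(1)},\quad y(a_1+3\varepsilon)-y(a_1+2\varepsilon)+3\varepsilon\phi^{(1)},\quad S^{(2)},\quad A^{(2)}.$$

The two entries of $T$, the value $A^{(1)}(3)$ and the third entry of $T'$ sum to $y(a_2-\varepsilon)$. Hence $(T,T')$ determines $(B_1,B_2)$.

Each entry of $T'$ observes a function of $M$, $E$, $T$ and the earlier entries, through fresh noise. That function has squared norm at most $16Q$, and the SNR is at most $2K\varepsilon$. So $I(M;T'|E,T)=O(K\varepsilon)L$, and

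$$\frac1LI(X_j;Y_{2,j}|E,T)\le O(K\varepsilon)+\frac b2\,\mathrm{mmse}(X_j|E,T,T').$$

The right side is negligible. Replacing $T$ by the stronger observation $y'$ can only decrease the left side. ∎

When $L$ is fixed, the observation $y'$ can be discarded.

**Lemma 6.** *Fix $L$. For every $\tau'>0$ there is $\tau>0$ such that, for any pair $(X_j,E)$ with $\|X_j\|^2\le Q$, the bound $I(X_j;Y_{2,j}|E,y')\le\tau$ implies $I(X_j;Y_{2,j}|E)\le\tau'$.*

The proof is in Appendix B.

### D. The converse

**Result 2.** *Let $0<x<Q$. If a sequence of codes attains $SR_{upp}(\lambda)$, then $\mathbb E\rho(\max(\Gamma,a_2))\ge\rho(b)$. If $L$ is fixed along the sequence, then $\mathbb E\rho(\Gamma)\ge\rho(b)$.*

*Proof.* Let $F=\pi^*$ in the first case and $F=\pi$ in the second. Let $F^+$ be $F$ translated by $b$. Realize $Y_F$, up to equivalence, as $O$, the fades, the $y_j$, and further independent observations. Let $\widetilde Y_2$ be user 2's output on the marked blocks. Then

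$$I(X;\widetilde Y_2|Y_F)\le I(M;Z(3\cdot\mathbf 1)|Y_F)+I(X;\widetilde Y_2|Y_F,Z(3\cdot\mathbf 1)).$$

The first term is at most $\kappa\ell(K+3)\varepsilon Q/2$.

Bound the second term by the sum over marked blocks of the conditional informations between $X_j$ and $Y_{2,j}$. Dropping conditioning can only increase these. If $F=\pi^*$, keep only $E$ and the block's own observation, whose SNR is at least $a_2$, and apply Lemma 5. If $F=\pi$, keep only $E$ and apply Lemmas 5 and 6.

In both cases, for any $\tau>0$ we can choose the parameters so that

$$I(X;\widetilde Y_2|Y_F)\le\kappa\ell(\tau+o(1)).$$

The left side equals $\ell[G_0((1-\kappa)F+\kappa F^+)-G_0(F)]$. By Lemma 2(3), this is at least $\kappa\ell[G_0(F^+)-G_0(F)]$. Since $\tau$ is arbitrary, $G_0(F^+)-G_0(F)\to0$.

The observation $Y_{F^+}$ can simulate both receivers. Fano's inequality therefore gives $R_1+R_2\le G_0(F)+o(1)$. For $F=\pi^*$, combine this with (4) and Lemma 3. For $F=\pi$, combine it with (4) and $G_0(\pi)\le\mathbb Ec(\Gamma x)+\mathbb E\rho(\Gamma)$. ∎

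## IV. Inner-bound

We treat a block as one channel use and include the fade in the output. By Marton's inner bound [3], [22, Ch. 8], extended to Gaussian channels by the usual quantization, the capacity region contains the pairs with

$$LR_1\le I(W,U;Y_1),\qquad LR_2\le I(W,V;Y_2),$$
$$L(R_1+R_2)\le\min_kI(W;Y_k)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W),\tag{10}$$

whenever $\|X\|^2\le Q$.

**Lemma 7.** *Let $0<x<Q$. As $L\to\infty$, the capacity region comes arbitrarily close to the pair*
$$R_1=\mathbb Ec(\Gamma x),\qquad R_2=\min\{\rho(b),\ \mathbb E\rho(\max(\Gamma,a_2))\}.$$

*Proof.* Let $W$ be a list of $\lceil e^{Lr}\rceil$ independent $\mathcal N(0,(Q-x)I)$ vectors. Let $V$ be a uniform index, and let $X^{(2)}$ be the $V$th vector of the list. With an independent $X^{(1)}\sim\mathcal N(0,xI)$, put

$$X=X^{(1)}+X^{(2)},\qquad U=X^{(1)}+\alpha X^{(2)}.$$

Let $y$ be an observation of $X$ at SNR $\gamma$. Since $X^{(2)}$ is exactly Gaussian, $I(W,V;y)=L\rho(\gamma)$. Hence

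$$I(W;y)\ge L[\rho(\gamma)-r]^+-o(L).\tag{11}$$

If $r<\rho(\gamma)$, the random coding theorem and Fano's inequality give $H(V|W,y)=o(L)$. Expanding $I(U;V,y|W)$ in two ways gives

$$I(U;y|W)-I(U;V|W)=Lc(\gamma x)-I(U;V|W,y).\tag{12}$$

Take $r<\rho(\min(a_2,b))$ and Costa's coefficient $\alpha=a_1x/(1+a_1x)$. At every fade $\gamma\ge a_2$, the last term of (12) is at most $H(V|W,y)=o(L)$.

At $\gamma=a_1$, write $y/a_1=X+N'$. As in [10], the vector $U-\alpha y/a_1=(1-\alpha)X^{(1)}-\alpha N'$ is independent of $(X^{(1)}+N',W,V)$. So the last term of (12) is zero.

Also $I(V;Y_2|W)=Lr-o(L)$. Up to $o(1)$, (10) therefore allows $R_1=\mathbb Ec(\Gamma x)$ and $R_2=\min\{\rho(b),\mathbb E\max(\rho(\Gamma),r)\}$. Let $r\uparrow\rho(\min(a_2,b))$. If $a_2<b$, this is the stated pair. If $a_2\ge b$, both expressions for $R_2$ equal $\rho(b)$. ∎

The lower bound of [1] equals $\max(C_1,C_2)$. Appendix C improves it by randomized time division [23].

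**Lemma 8.** *If $\lambda=1$ and $0<x<Q$, then $SR_L(1)>\max(C_1,C_2)$ for every $L$.*

We now compare the bounds for the channel of Section I.

**Theorem 1.** *Let $\lambda\ge1$ and $0<x<Q$.*

*(a) For each fixed $L$, $SR_L(\lambda)=SR_{upp}(\lambda)$ if and only if*
$$\mathbb E\rho(H^2)\ge\rho(g^2).\tag{13}$$

*(b) $\lim_{L\to\infty}SR_L(\lambda)=SR_{upp}(\lambda)$ if*
$$\mathbb E\rho(\max(H^2,h_2^2))\ge\rho(g^2).\tag{14}$$
*If (14) fails, then $\sup_LSR_L(\lambda)<SR_{upp}(\lambda)$.*

*Proof.* Result 1 is the upper bound. Under (13), Gaussian superposition coding attains it, with user 1 decoding and cancelling user 2's codeword [2]. Under (14), apply Lemma 7. Conversely, if the bound is attained at one $L$, or approached along any sequence of coherence lengths, a diagonal choice gives codes as in Result 2. ∎

**Theorem 2.** *Let $\lambda=1$. If $x\in\{0,Q\}$, then $SR_L(1)=\max(C_1,C_2)=SR_{upp}(1)$ for every $L$. If $0<x<Q$, then*
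$$\max(C_1,C_2)<SR_L(1)<SR_{upp}(1)\quad\text{for every }L.$$
*If $h_2\ge g$, and in particular if $n=2$, then*
$$\lim_{L\to\infty}SR_L(1)=\max_{0\le\xi\le Q}\left\{\sum_i\frac{p_i}2\log(1+h_i^2\xi)+\frac12\log\frac{1+g^2Q}{1+g^2\xi}\right\}.$$

*Proof.* For $x=0$ or $x=Q$, the bound equals $C_2$ or $C_1$ respectively. For $0<x<Q$, we have $\mathbb E\rho(\Gamma)-\rho(b)=D(Q)-D(x)<0$, so (13) fails. Apply Theorem 1(a) and Lemma 8. If $h_2\ge g$, then (14) holds because $\rho$ is increasing. ∎

For example, let $Q=1$ and $g^2=t>1$, and let $H^2$ be uniform on $\{1,t^2\}$. Then $x=1/t$, and the limiting sum-capacity is

$$\tfrac32c(t)+\tfrac12c(1/t)-c(1)=\tfrac34\log t+O(1).$$

Both single-user capacities are $\frac12\log t+O(1)$.

The same scheme gives a complete region in a related model, in which both users may fade to zero.

**Theorem 3.** *In each block, let user 1 have SNR $a$ with probability $p$, and let user 2 have SNR $b$ with probability $q$. Otherwise the respective SNR is zero. Assume $a>b>0$ and $0<p<q\le1$. For every $L$, the capacity region is contained in the set of nonnegative pairs satisfying, for some $\xi\in[0,Q]$,*
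$$R_2\le q\rho_\xi(b),\qquad R_1+R_2\le p\,c(a\xi)+q\rho_\xi(b),\qquad \frac{R_1}p+\frac{R_2}q\le c(aQ).$$
*It converges to this set as $L\to\infty$.*

The proof is in Appendix D.

*Intuition.* To meet the bound, user 1 must lose nothing to interference in any fade. Dirty paper coding achieves this at one SNR. If it did so at two, the receiver would learn two different linear combinations of signal and interference, and hence both. So in every fade except the weakest, the interference must be decodable. A long block allows it to be decodable in one fade and not in another, while Lemma 6 shows that a block of fixed length does not.

## V. Conclusion

For one-sided channels with finitely many nonzero fades and weights $\lambda\ge1$, we have given necessary and sufficient conditions for the EPI bound to be tight, both at fixed coherence length and in the long-coherence limit. When the relevant condition fails, we prove a strict gap but do not compute the capacity. Weights $\lambda<1$ remain open outside the setting of Theorem 3.

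## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, let $e=2f'$ and let $\Sigma$ be the posterior covariance matrix. By [19] and the Cauchy–Schwarz inequality, $-e'=\mathbb E\operatorname{tr}\Sigma^2/L\ge e^2$ for $\gamma>0$. The linear estimator gives $e\le Q/(1+\gamma Q)$.

Thus $e/(1-\gamma e)$ lies in $[0,Q]$ and has derivative $(e'+e^2)/(1-\gamma e)^2\le0$. Let $\xi$ be its value at $b$. Then $e(\gamma)\ge\xi/(1+\gamma\xi)$ for $\gamma\le b$, and the reverse inequality holds for $\gamma\ge b$. Integration proves the lemma.

In Lemma 2, part (1) follows from the linear estimator and data processing. For (2), apply the tangent inequality of I-MMSE to each realization of the coupled SNR vectors. Then average, using independence across blocks.

For (3), $G_k$ is affine in the SNR law of each block. The product rule and the chain rule for mutual information give the derivative. It equals

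$$\tfrac12\int_0^\infty e_{k,F^t}(\gamma)\,[F'(\gamma,\infty)-F(\gamma,\infty)]\,d\gamma,$$

which is nonincreasing in $t$ when $F\le F'$.

For (4), parts (3) and (1) give

$$G_k(F)=\int_0^1\!\!\int f_{k,(1-t)F+t\delta_0}\,dF\,dt\ge\int_0^1\!\!\int f_{k,F^t}\,dF\,dt.$$

Subtract $\lambda-1$ times this from the integral of (3). ∎

### B. Proof of Lemma 6

Take any sequence of pairs $(X,E)$ with $I(X;Y_2|E,y')\to0$. By I-MMSE, the mmse of $X$ given $E$ and an observation at SNR $\gamma=a_2+b$ tends to zero.

Let $X'$ be a conditionally independent copy of $X$ given $E$. Scale the observation to have unit noise variance, so that its density satisfies $p(y|E)\le(2\pi)^{-L/2}$. Then

$$L\cdot\mathrm{mmse}=\frac12\mathbb E\left[|X-X'|^2\int\frac{p(y|X)p(y|X')}{p(y|E)}dy\right]\ge2^{-1-L/2}\,\mathbb E\left[|X-X'|^2e^{-\gamma|X-X'|^2/4}\right].$$

Since $\|X-X'\|^2\le2Q$, it follows that $\theta=\Pr(|X-X'|>\eta)\to0$ for each $\eta>0$. Conditioning on the indicator of this event gives

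$$I(X;Y_2|E)=I(X;Y_2|E,X')\le I(X-X';Y_2-gX')\le H_b(\theta)+Lc(b\eta^2)+\theta Lc(2bQ/\theta),$$

where $H_b$ is the binary entropy. Take the limit, and then let $\eta\to0$. ∎

### C. Proof of Lemma 8 and comparison with the UV bound

Using i.i.d. copies within a block, it suffices to treat $L=1$. Let $X\sim\mathcal N(0,Q)$, and assign each value of $W$ to one user. Put $(U,V)=(X,0)$ on values assigned to user 1, and $(U,V)=(0,X)$ otherwise. Let $\Lambda(w)=I(X;Y_1|W=w)-I(X;Y_2|W=w)$. By (10), the sum-rate $\min(T_1,T_2)$ is achievable, where

$$T_1=C_1-\mathbb E[\Lambda(W);\text{user 2}],\qquad T_2=C_2+\mathbb E[\Lambda(W);\text{user 1}].$$

Including a time-sharing variable in $W$ gives convex combinations of these pairs. We use three choices.

*Choice 1.* Let $X$ be the sum of independent Gaussians $W$ and $X^{(1)}$, of variances $Q-x$ and $x$. Assign every value to user 1. Then $T_1=C_1$ and $T_2=C_2+D(x)>C_1$.

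*Choice 2.* Let $W=\pm1$ with $\mathbb E[W|X]=\sin\omega X$, and assign every value to user 2. At SNR $\gamma$,

$$\mathbb E[W|y]=e^{-\omega^2v/2}\sin(\omega\,\mathbb E[X|y]),\qquad v=\frac Q{1+\gamma Q}.$$

Hence $I(W;y)$ has exact order $e^{-\omega^2v}$ as $\omega\to\infty$. Since $a_n>b$, a large $\omega$ gives $T_1=C_2+I(W;Y_1)-I(W;Y_2)>C_2$, while $T_2=C_2$.

*Choice 3.* Consider the uniform law on $\{w-d,w+d\}$. For small $d$ its mutual information is $(1+o(1))\gamma d^2/2$. Since $x>0$ implies $\mathbb E\Gamma>b$, it has $\Lambda>0$. For large $d$ its mutual information is $\log2-e^{-(1+o(1))\gamma d^2/2}$. Since $a_1<b$, it then has $\Lambda<0$.

The Gaussian density is bounded below on compact sets. So $\mathcal N(0,Q)$ is a mixture of these two families, with $w$ uniform on $[0,1]$ and small positive weights, and of point masses. Let $W$ index the mixture, and assign its values according to the sign of $\Lambda$. Then $T_1>C_1$ and $T_2>C_2$.

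If $C_1\ge C_2$, mix Choice 1 with a little of Choice 3. Otherwise mix Choice 2 with a little of Choice 3. Both coordinates then exceed $\max(C_1,C_2)$. ∎

The UV bound [15] allows the sum-rate

$$\min\{I(U;Y_1)+I(V;Y_2),\ I(U;Y_1)+I(X;Y_2|U),\ I(V;Y_2)+I(X;Y_1|V)\}.$$

Take $V$ to be the $W$ of Choice 1. Take $U$ to be the $W$ of Choice 3, using only the large $d$, with weight $\eta$. The three terms are at least $C_1-\eta\log2+\rho(b)$, $C_1+\eta|\Lambda|$ and $SR_{upp}(1)$.

As $Q\downarrow x$, $\rho(b)$ has order $Q-x$, while $SR_{upp}(1)-C_1=O((Q-x)^2)$. With $\eta=(Q-x)^{3/2}$, the UV bound therefore allows $SR_{upp}(1)$. By Theorem 2, it is strictly loose for $Q$ slightly above $x$.

### D. Proof of Theorem 3

For the converse, write

$$pf(a)-\lambda qf(b)=p[f(a)-f(b)]-(\lambda q-p)f(b).$$

Fano's inequality and Lemmas 1 and 2(4) give, for every $\lambda\ge1$,

$$R_1+\lambda R_2\le p\,c(a\xi_\lambda)+\lambda q\rho_{\xi_\lambda}(b),$$

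where the maximizer $\xi_\lambda$ is $(p/b-\lambda q/a)/(\lambda q-p)$ clipped to $[0,Q]$. It is continuous in $\lambda$ and is zero for large $\lambda$.

If $R_2\le q\rho_{\xi_1}(b)$, take $\xi=\xi_1$. Otherwise, since $R_2\le q\,c(bQ)$, some $\lambda$ satisfies $R_2=q\rho_{\xi_\lambda}(b)$, and we take $\xi=\xi_\lambda$. In either case the first two inequalities hold.

For the third, exchange the users and use the weight $q/p$. The integrand in Lemma 2(4) is then $q[f(b)-f(a)]\le0$, so $R_2+(q/p)R_1\le q\,c(aQ)$.

For achievability, use the variables of Lemma 7 with $\xi\in(0,Q)$ in place of $x$, with $\alpha=0$, and with $r<\rho_\xi(b)$. By (10)–(12), the following constraints suffice in the limit:

$$R_1\le p[c(aQ)-r],\qquad R_2\le q\rho_\xi(b),$$
$$R_1+R_2\le\min\{p[c(aQ)-r]+qr,\ p\,c(a\xi)+q\rho_\xi(b)\}.$$

Let $r\to R_2/q$. The cases $\xi\in\{0,Q\}$ follow by continuity. ∎
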